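# ON SMOOTHING AND BOOTSTRAP REFINEMENT FOR ARBITRARY STATISTICS

Claude

*Autonomous unpublished manuscript*

Higher-order accuracy of the bootstrap is usually established one statistic at a time, by Edgeworth expansion. We show that smoothing makes this unnecessary. Consider a smooth scalar functional of a density, and a given compact class of positive, infinitely differentiable densities on a cube. We construct a single randomized resampling scheme, using $o(n)$ additional observations, whose tests have level error smaller than every power of $n$ for every statistic. The same scheme consistently estimates the null distribution of each statistic for which some method does so at a polynomial rate, uniformly near the given class. It resamples conditionally on a high-order density estimate, so negative values of that estimate do no harm. In this generality, neither infinite differentiability nor the additional observations can be dispensed with.

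*AMS subject classifications.* Primary 62G09; secondary 62G10, 62G15, 62G20.

*Key words and phrases.* Ancillarity, bootstrap, coverage error, high-order kernel, quantile, smoothing, sufficiency, thinning.

**1. Introduction.** Whether the bootstrap should be smoothed has been debated since its early days; see Silverman and Young (1987). Hall, DiCiccio and Romano (1989) argued that large gains are to be expected when local features of the density matter. For the variance of a sample quantile they showed that kernels of high order reduce the relative error from $n^{-1/4}$ to nearly $n^{-1/2}$. They also identified an obstacle to wider use of such kernels, for instance in confidence intervals: the estimated density may be negative, and then one cannot sample from it.

For tests and confidence sets, the usual measure of success is the error in level. For smooth functions of means, each bootstrap iteration reduces this error by a factor $n^{-1/2}$ [Beran (1987), Hall and Martin (1988)], and sample splitting can also help [Pretorius and Swanepoel (2018)]. Elsewhere progress has been made case by case. Iteration does not improve the unsmoothed percentile interval for a quantile [Hall and Martin (1989)], whereas an iterated smoothed bootstrap-$t$ interval has error $O(n^{-58/57})$ [Ho and Lee (2005)]. In $L^1$ regression, Horowitz (1998) obtained errors close to $n^{-1}$ after smoothing the criterion. For monotone curve estimators, smoothing restores consistency of the bootstrap [Sen, Banerjee and Woodroofe (2010)], and Berry–Esseen bounds of order about $n^{-1/3}$ are available in isotonic regression [Han and Kato (2022)]. We know of no general refinement theory for statistics that lack an Edgeworth expansion.

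We therefore ask which statistics can be refined by smoothing, and to what order. Our answer is as follows. Let the density range over a given compact class of positive, infinitely differentiable densities on a cube, and let the parameter be a smooth scalar functional with nonzero derivative. Allow $o(n)$ observations in addition to the $n$ from which the statistic is computed. Then one resampling scheme, chosen without reference to the statistic, has two properties.

(a) For every statistic, its tests have level error $O(n^{-A})$ for all $A$.

(b) It consistently estimates the null distribution of every statistic for which some method does so with error $O(n^{-c})$, for some $c>0$, uniformly on a neighbourhood of the class.

Property (a) alone could be had by ignoring the data. In combination with (b), it says that first-order validity at any polynomial rate can be converted into validity to all orders, while changing the $p$-value by only $o_p(1)$. The statistic need not be smooth, studentized or asymptotically normal. We also show that the conclusion fails over classes defined by finitely many derivatives, and that it fails without the additional observations.

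The scheme does not sample from a smoothed estimate. It samples among data sets that share the same smoothed estimate. Conditioning on a sufficient statistic goes back to Bartlett (1937), and approximation by log-polynomial families was studied by Barron and Sheu (1991). The closest earlier work is the approximate co-sufficient sampling of Barber and Janson (2022) and Bhaduri, Bhattacharyya, Barber and Janson (2025). Those authors treat parametric null hypotheses and bound the level error for arbitrary statistics. They point out that exact conditioning is typically powerless when the null hypothesis is curved, as ours is.

We overcome this by thinning the additional observations, in a way that depends on the sample, before pooling them with it. The thinning is related to nonparametric tilting [Efron (1981), DiCiccio and Romano (1990)] and to unbiased estimators of zero under moment restrictions [Hoeffding (1977)]. It uses a Taylor-series estimator of the kind familiar from Birgé and Massart (1995). Property (b) rests on a quantitative form of the theorem of Basu (1955).

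The results are asymptotic and the procedure is randomized. The confidence sets obtained by inverting the tests need not be intervals. The resampling distribution is a proper probability distribution, but we do not analyse the cost of simulating it.

The scheme is defined in Section 2. Results are stated in Section 3 and proved in Section 4.

**2. The conditional smoothed bootstrap.** Let $\mathcal X=[0,1]^d$. Write $|u|_s$ for the largest supremum norm of the partial derivatives of $u$ of order at most $s$, and give $C^\infty(\mathcal X)$ the topology of these norms. Let $\mathcal U$ be a set of strictly positive densities that is open in $\{g\in C^\infty(\mathcal X):\int g=1\}$.

The parameter is a functional $\theta:\mathcal U\to\mathbb R$, assumed smooth in the sense of Hamilton (1982). That is, the directional derivatives $\theta^{(j)}(g)[u_1,\dots,u_j]$, for $\int u_i=0$, exist for all $j$ and are jointly continuous in $(g,u_1,\dots,u_j)$. We also assume $\theta'(g)\ne0$ for each $g$. Examples are quantiles, the value of a density or regression function at a point, a unique nondegenerate interior mode, and a coefficient of an $L^1$ regression whose population hyperplane stays strictly within the range of the response.

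The true density $f$ lies in a given compact set $\mathcal F\subset\mathcal U$. By a *neighbourhood* of $\mathcal F$ we mean a set
$$\mathcal N(s,\varepsilon)=\{g\in\mathcal U: |g-f|_s\le\varepsilon\text{ for some }f\in\mathcal F\}.$$
Thus a neighbourhood restricts only finitely many derivatives.

Let $\mathcal P_k$ denote the polynomials of degree at most $k$ in each variable, with orthonormal Legendre basis $\{e_j\}$. Put $K_k(x,y)=\sum_j e_j(x)e_j(y)$, and let $\Pi_k$ be the orthogonal projection onto $\mathcal P_k$. The *series estimate* from a set of observations $Y_i$ is the average of the functions $K_k(\cdot,Y_i)$. It may be negative.

Choose $k=k_n\to\infty$ so that $k=n^{o(1)}$ and, for all $s$ and $A$,
$$\sup_{f\in\mathcal F}\big\{|f-\Pi_kf|_s+|\log f-\Pi_k\log f|_s\big\}=O(n^{-A}).\tag{2.1}$$
This is always possible. Legendre coefficients decay faster than any power, uniformly on bounded subsets of $C^\infty(\mathcal X)$, so the left side is $O(k^{-A})$ for all $s$ and $A$. We may therefore take $k=\lceil n^{1/j_n}\rceil$ with $j_n\to\infty$ slowly enough. Put $\ell=\exp\{(\log k\log n)^{1/2}\}$. Then $\ell=n^{o(1)}$, and $\ell/(k^C\log n)\to\infty$ for every $C$.

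Fix an integer $J\ge1$ and $0<\tau<1$, and let $m=\lfloor\tau n/(J+1)\rfloor$. The data are a main sample $X=(X_1,\dots,X_n)$, a pilot sample of size $m$, and $m$ blocks of $J$ observations each. All observations are independent with density $f$. To test the hypothesis $\theta(f)=t$, where $t\in\theta(\mathcal F)$, proceed as follows.

*Step 1.* Let $\tilde f$ be the series estimate from the pilot sample. If $\tilde f\in\mathcal U$, define $\chi\in\mathcal P_k$ by $\int\chi\tilde f=0$ and
$$\int\chi u\tilde f=\theta'(\tilde f)[u\tilde f]\qquad\text{for all }u\in\mathcal P_k\text{ with }\int u\tilde f=0.\tag{2.2}$$
Put $\sigma^2=\int\chi^2\tilde f$. For a block $b=(b_1,\dots,b_J)$, put
$$\psi(b)=\theta(\tilde f)-t+\sum_{j=1}^J\frac1{j!}\,\theta^{(j)}(\tilde f)\big[K_{2k}(\cdot,b_1)-\tilde f,\dots,K_{2k}(\cdot,b_j)-\tilde f\big].\tag{2.3}$$
Call $t$ *plausible* if $\tilde f\in\mathcal U$, $\sigma>0$, $|\psi|_0\le n^{1/4}$ and $|\theta(\tilde f)-t|\le\ell n^{-1/2}$. If $t$ is not plausible, draw $X^*$ as a random sample of size $n$ from a member of $\{g\in\mathcal F:\theta(g)=t\}$ nearest to $\tilde f$ in $L^2$, and stop.

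*Step 2.* Let $\lambda(X)$ be the truncation to $[-n^{-1/3},n^{-1/3}]$ of
$$\lambda_0(X)=\frac{2}{m\sigma^2}\sum_{i=1}^n\chi(X_i).$$
Retain each block $b$, independently, with probability $\frac12\{1-\lambda(X)\psi(b)\}$. Denote the retained blocks by $B=(B_1,\dots,B_M)$. Let $\hat f$ be the series estimate from the $n+JM$ observations in $X$ and $B$.

*Step 3.* On $\mathcal X^n\times(\mathcal X^J)^M$, consider the distribution whose Lebesgue density is proportional to
$$\omega(x,b^{(1)},\dots,b^{(M)})=\prod_{j=1}^M\{1-\lambda(x)\psi(b^{(j)})\}.$$
Draw $(X^*,B^*)$ from this distribution, conditional on its pooled series estimate being equal to $\hat f$. The resample is $X^*$.

Step 2 has two purposes. Under the hypothesis, $\psi$ has mean almost zero. A block is then discarded with probability almost exactly $\frac12$, whatever $X$ may be, and so the discarded blocks contribute almost no unknown factor to the likelihood. Meanwhile the retained blocks are biased in the direction opposite to the sample's estimation error for $\theta$. The pooled estimate thus loses the sample's evidence about $\theta$ while remaining nearly sufficient under the hypothesis.

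Let $T=T_n(X;t)$ be any real statistic, with large values counting against the hypothesis. Let $G^*$ be the resampling distribution function of $T_n(X^*;t)$. With $U$ an independent uniform variable, define
$$\hat p(t)=1-G^*(T)+U\{G^*(T)-G^*(T-)\}.$$
The associated confidence set is $\{t:\hat p(t)>\alpha\}$.

**3. Results.** We assume the conditions of Section 2. Our first theorem places no restriction on the statistic.

THEOREM 3.1. *Uniformly in $f\in\mathcal F$, when $t=\theta(f)$, the joint distribution of $X$ and any number of resamples is within $n^{-J/2+o(1)}$ in total variation of an exchangeable distribution. Moreover,*
$$\sup_{f\in\mathcal F}\ \sup_T\ \sup_{0\le\alpha\le1}\big|P_f\{\hat p(\theta(f))\le\alpha\}-\alpha\big|\le n^{-J/2+o(1)}.$$

We next consider what the resamples estimate. Let $G_{n,g}$ be the distribution function of $T_n(X;\theta(g))$ when $X$ is drawn from $g$. Call $T$ *regular* if there are $c>0$ and $s$ such that, for all large $n$,
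$$\|G_{n,g}-G_{n,h}\|_\infty\le n^{-c}\tag{3.1}$$
whenever $g,h\in\mathcal U$, $\theta(g)=\theta(h)$, and $g$ and $h$ are both within $|\cdot|_s$-distance $n^{-1/2+c}$ of the same member of $\mathcal F$.

PROPOSITION 3.2. *The statistic $T$ is regular if, for some $c_0>0$, some neighbourhood $\mathcal N$ of $\mathcal F$ and all large $n$, either of the following holds.*

(i) *Some estimator $\hat G$, based on $\theta(g)$ and $O(n)$ observations, satisfies $P_g(\|\hat G-G_{n,g}\|_\infty>n^{-c_0})\le\frac13$ for all $g\in\mathcal N$.*

(ii) *For all $g\in\mathcal N$, with probability at least $1-n^{-c_0}$, $T$ equals a statistic that depends only on $t$ and on the observations in a nonrandom set $A_n$ of volume at most $n^{-c_0}$.*

A Berry–Esseen bound with any positive exponent, holding uniformly on $\mathcal N$, gives regularity if the limit is free of $g$, or is a centred normal law whose variance is a positive smooth functional of $g$. This covers the unstudentized sample quantile [Reiss (1974)]. Condition (ii) requires no limit theory. We verify it in Section 4 for Grenander's estimator of $f(x_0)$, where $0<x_0<1$ and the densities have strictly negative derivative.

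THEOREM 3.3. *Let $T$ be regular. The following convergences hold in $P_f$-probability, uniformly in $f\in\mathcal F$.*

(i) *If $t=\theta(f)$, then $\|G^*-G_{n,f}\|_\infty\to0$.*

(ii) *For every neighbourhood $\mathcal N$ of $\mathcal F$, uniformly in $t\in\theta(\mathcal F)$, whether true or false,*
$$\inf\{\|G^*-G_{n,g}\|_\infty: g\in\mathcal N,\ \theta(g)=t\}\to0.$$

By (i), with probability tending to one, our test reaches the same decision as the test that knows the true null distribution. This holds under the hypothesis, and hence under all contiguous alternatives.

Part (ii) deals with more distant alternatives. Suppose $\|G_{n,g}-G\|_\infty=O(n^{-c})$ uniformly on some neighbourhood, for a continuous nominal distribution function $G$. Then
$$\hat p(t)=1-G(T)+o_p(1)\tag{3.2}$$
uniformly over true and false values of $t$. An asymptotically negligible change in the nominal $p$-value has thus reduced its error from $n^{-c}$ to $n^{-J/2+o(1)}$.

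Letting $J$ and $\tau$ vary gives the result announced in Section 1.

COROLLARY 3.4. *There are sequences $J_n\to\infty$ and $\tau_n\to0$, depending on $\theta$ and $\mathcal F$ but not on the statistic, for which the errors in Theorem 3.1 are $O(n^{-A})$ for every $A$, and Theorem 3.3 holds for every regular statistic.*

Our last result shows that two features of this corollary are unavoidable, whatever method is used. Take $d=1$, let $\theta$ be the median, let $t=\frac12$, and fix $0<\alpha<1$. Say that possibly randomized tests $\phi_n'$ *agree* with tests $\phi_n$ if $E|\phi_n'-\phi_n|\to0$ under the uniform density.

THEOREM 3.5. (i) *For each integer $s\ge1$ and each $0<c\le\frac12$, there is a statistic with $\|G_{n,g}-\Phi\|_\infty=O(n^{-c})$ uniformly in $|g-1|_s\le\frac12$ that has the following property. Any test that uses at most $2n$ observations and agrees with its nominal level-$\alpha$ test has level error at least a constant multiple of $n^{-c}$ at some null density in this ball.*

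(ii) *There are a compact class $\mathcal F$ of null densities, constants $c,A>0$, and a statistic whose distribution function is within $O(n^{-c})$ of the uniform on a neighbourhood of $\mathcal F$, with the following property. No test based on $X_1,\dots,X_n$ alone both agrees with its nominal level-$\alpha$ test and has level error $O(n^{-A})$ uniformly on $\mathcal F$.*

These statistics are artificial. They limit what can be true of all statistics at once, and do not preclude stronger results for particular ones.

**4. Technical details.** We write $a_n=\tilde O(b_n)$ if $a_n=O(n^\varepsilon b_n)$ for every $\varepsilon>0$. We call $a_n$ *negligible* if it is $O(n^{-A})$ for every $A$. For functions, such statements refer to each norm $|\cdot|_s$ separately. All vectors have dimension $\tilde O(1)$, so the choice of vector or matrix norm is immaterial in these statements.

The total variation norm of a measure is $\|\mu\|$, and $\varphi_\rho$ is the $N(0,\rho I)$ density. The symbol $Z$ denotes a standard normal vector independent of everything else. We use the fact that $n$-fold products of two densities, bounded below and uniformly within $\delta$ of each other, are $O(n^{1/2}\delta)$ apart in total variation.

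The first lemma uses integration by parts in the manner of Nourdin and Poly (2015) and Bally and Caramellino (2016).

LEMMA 4.1. *Let $q$ and $C$ be fixed. Let $w$ be a smooth density on $[0,1]^q$, and let $\zeta:[0,1]^q\to\mathbb R^D$ be smooth, where $D$, $|w|_1$ and $|\zeta|_2$ are $\tilde O(1)$. Suppose that $C^{-1}\le w\le C$ and that the covariance matrix $\Sigma$ of $\zeta$ under $w$ has eigenvalues at least $C^{-1}$. If $Y_1,\dots,Y_N$ are drawn from $w$, with $N\asymp n$, then the law $\mu$ of $W=N^{-1/2}\sum_i\{\zeta(Y_i)-E\zeta\}$ satisfies*
$$\|\mu-N(0,\Sigma)\|=\tilde O(n^{-1/8}).$$

PROOF. On $[0,1]^q$ define
$$\Gamma(u,u')=\sum_a y_a(1-y_a)\,\partial_au\,\partial_au',\qquad Lu=w^{-1}\sum_a\partial_a\{w\,y_a(1-y_a)\,\partial_au\}.$$
Extend both to the product space by summing over the $N$ factors. Boundary terms vanish, so $E\Gamma(u,u')=-E(uLu')$.

The Legendre operator has spectral gap 2, and $C^{-1}\le w\le C$. Hence $E\Gamma(u,u)\ge2C^{-2}\operatorname{var}(u)$ on a single factor. The matrix $H=(\Gamma(W_a,W_b))$ is an average of $N$ independent terms, each $\tilde O(1)$. Therefore $EH\ge c_1I$ for a constant $c_1>0$, and $E|H-EH|=\tilde O(n^{-1/2})$.

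Let $\kappa=\kappa(H)\in[0,1]$ be a smooth cutoff equal to 1 when the Frobenius norm of $H-EH$ is at most $c_1/4$, and to 0 when it is at least $c_1/2$. Put $\Lambda=\kappa H^{-1}$. For smooth $\phi$,
$$E\{\kappa\,\partial_a\phi(W)\}=\sum_bE\{\Lambda_{ab}\Gamma(W_b,\phi(W))\}=-\sum_bE\big[\phi(W)\{\Lambda_{ab}LW_b+\Gamma(\Lambda_{ab},W_b)\}\big].$$
Here $LW$ is a normalized sum of independent centred terms, so $E|LW|=\tilde O(1)$. Also $\Lambda$, $\Gamma(\Lambda_{ab},\Lambda_{ab})$ and $\Gamma(W_b,W_b)$ are $\tilde O(1)$. Thus the measure $\mu_\kappa=E(\kappa;W\in\cdot)$ has partial derivatives of total variation $\tilde O(1)$.

Since $\|\mu-\mu_\kappa\|=\tilde O(n^{-1/2})$, it follows that
$$\|\mu-\mu*\varphi_{\varepsilon^2}\|=\tilde O(\varepsilon+n^{-1/2}).$$
The same bound holds for $N(0,\Sigma)$. If $|\phi|\le1$, the third derivatives of $\phi*\varphi_{\varepsilon^2}$ are $O(\varepsilon^{-3})$. Lindeberg's replacement argument therefore gives
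$$\|\{\mu-N(0,\Sigma)\}*\varphi_{\varepsilon^2}\|=\tilde O(n^{-1/2}\varepsilon^{-3}).$$
Take $\varepsilon=n^{-1/8}$. □

The next lemma is the required form of Basu's theorem. A nearly ancillary statistic need not be nearly independent of a sufficient statistic, but it is nearly independent of a noisy version.

LEMMA 4.2. *Let the density $g$ and the vector function $\eta$ satisfy the conditions on $w$ and $\zeta$ in Lemma 4.1. Suppose $\eta$ has mean zero and covariance $I+\tilde O(n^{-1/2})$ under $g$. Put $Y=n^{-1/2}\sum_{i\le n}\eta(X_i)$ and $g_u\propto g\exp(n^{-1/2}u^T\eta)$. Suppose $\phi=\phi_n(X)\in[0,1]$ satisfies*
$$\sup_{|u|\le1}|E_{g_u}\phi-E_g\phi|=O(n^{-c})$$
*for some $c>0$. If $\rho$ is bounded away from zero, then*
$$E_g\big|E_g(\phi\mid Y+\rho^{1/2}Z)-E_g\phi\big|\to0.$$

PROOF. Let $\mu$ be the law of $Y$ under $g$, and let $\gamma$ be the standard normal law. By Lemma 4.1, $\|\mu-\gamma\|=\tilde O(n^{-1/8})$.

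Put $\beta(y)=E_g(\phi\mid Y=y)-E_g\phi$, taking a version with $|\beta|\le1$. The summands of $Y$ are $\tilde O(n^{-1/2})$, so $E_ge^{2u^TY}$ is bounded for $|u|\le1$. Hence
$$\int\beta(y)e^{u^Ty}\,d\mu(y)=(E_{g_u}\phi-E_g\phi)\,E_ge^{u^TY}=O(n^{-c}).$$
By the Cauchy–Schwarz inequality, replacing $\mu$ by $\gamma$ changes the integral by $O(\|\mu-\gamma\|^{1/2})$.

Let $\beta_\nu$ be the coefficients of $\beta$ in the orthonormal Hermite basis, indexed by multi-indices $\nu$, so that $\sum\beta_\nu^2\le1$. We have shown that for some $c_2>0$,
$$F(u)\equiv\int\beta(y)e^{u^Ty-|u|^2/2}\,d\gamma(y)=\sum_\nu\beta_\nu\frac{u^\nu}{(\nu!)^{1/2}}=O(n^{-c_2})$$
uniformly in $|u|\le1$.

Let $F_j$ be the homogeneous part of $F$ of degree $j$. Then $|F_j(u)|\le1$ for $|u|\le1$, again by the Cauchy–Schwarz inequality. Fix $j$. For $|z|\le\delta\le\frac12$,
$$\Big|\sum_{i\le j}z^iF_i(u)\Big|\le O(n^{-c_2})+2\delta^{j+1}.$$
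The leading coefficient of a polynomial of degree $j$ is at most $(2/\delta)^j$ times its maximum modulus on $[-\delta,\delta]$. Taking $\delta=n^{-c_2/(j+1)}$ gives $\sup_{|u|\le1}|F_j(u)|=O(n^{-c_2/(j+1)})$.

A monomial of degree $j$ involves at most $j$ variables. Restricting $F_j$ to those variables, and using equivalence of norms in fixed dimension, gives the same bound for every $\beta_\nu$ with $|\nu|=j$. There are only $\tilde O(1)$ such indices. Hence
$$\sum_{|\nu|=j}\beta_\nu^2\to0\qquad\text{for each fixed }j.$$

The quantity in the lemma equals $\|(\beta\mu)*\varphi_\rho\|$, which is at most $\|\mu-\gamma\|+\|(\beta\gamma)*\varphi_\rho\|$. By Mehler's formula, the last term is at most
$$\Big\{\sum_\nu\beta_\nu^2(1+\rho)^{-|\nu|}\Big\}^{1/2},$$
which tends to zero. □

We now collect some expansions. To prove uniform statements it suffices to treat arbitrary sequences $f_n\in\mathcal F$ and $t=t_n\in\theta(\mathcal F)$. By compactness we may suppose $f_n\to f_\infty$.

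Continuity, multilinearity and compactness imply that for each $j$ there are $s$ and $C$ such that
$$|\theta^{(j)}(g)[u_1,\dots,u_j]|\le C\prod_i|u_i|_s$$
on a neighbourhood of $\mathcal F$. The bound $|e_j|\le(2k+1)^{d/2}$ and Markov's inequality for polynomials give
$$|u|_s\le C_sk^{C_s}\|u\|_{L^2},\qquad u\in\mathcal P_{2k}.\tag{4.1}$$

Let $f$ be the density proportional to $\exp(\Pi_k\log f_n)$. By (2.1) and (4.1), the differences $f-f_n$, $f-\Pi_kf$ and $f-\Pi_{2k}f$ are negligible. So is the total variation distance between the laws of the data under $f$ and $f_n$. We may therefore assume that the data are drawn from $f$, for which $\log f\in\mathcal P_k$.

Polynomials are dense in $C^\infty(\mathcal X)$, so there is a fixed polynomial $\pi$ with $\int\pi f_\infty=0$ and $\theta'(f_\infty)[\pi f_\infty]=1$. Put $u_0=\pi f_\infty$. The intermediate value theorem gives the following adjustment property:
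$$\text{if }g\to f_\infty\text{ and }\theta(g)-t\to0,\text{ then }\theta(g+yu_0)=t\text{ for some }y=O(|\theta(g)-t|).\tag{4.2}$$

Let $\xi$ be a column vector whose entries form an orthonormal basis, in $L^2(f)$, of $\{u\in\mathcal P_k:\int uf=0\}$. Put $v=\theta'(f)[f\xi]$, computed entry by entry. Then $\xi$ and $v$ are $\tilde O(1)$. For large $n$ we can write $\pi-\int\pi f=z^T\xi$, with $|z|$ bounded and $z^Tv\to1$. Thus $|v|$ is bounded away from zero.

Call the pilot *typical* if $|\int e_j(\tilde f-f)|\le k^dn^{-1/2}\log n$ for every basis element $e_j$ of $\mathcal P_k$. By Hoeffding's inequality, this fails with negligible probability. From now on we condition on a typical pilot. By (4.1),
$$|\tilde f-f|_s=O(k^{C_s}n^{-1/2}\log n)\qquad\text{for each }s.$$
In particular, $\tilde f\in\mathcal U$ and $|\theta(\tilde f)-\theta(f)|=o(\ell n^{-1/2})$.

The covariance of $\xi$ under $\tilde f$ is $I+\tilde O(n^{-1/2})$. Hence (2.2) yields
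$$\chi=\tilde v^T\xi+n^{-1/2}a,\qquad \tilde v=v+\tilde O(n^{-1/2}),\qquad \sigma^2=|v|^2+\tilde O(n^{-1/2}),\tag{4.3}$$
where $a=n^{1/2}\int\chi(f-\tilde f)=\tilde O(1)$.

For a block $b$ put $\zeta(b)=\sum_{i\le J}\xi(b_i)$. Write $\bar\psi=E\psi$ and $\Delta=\theta(f)-t$, with expectations taken for a block drawn from $f$. We claim that
$$\psi=\tilde O(1),\qquad \bar\psi=\Delta+\tilde O(n^{-(J+1)/2}),\qquad E(\psi\zeta)=v+\tilde O(n^{-1/2}).\tag{4.4}$$
The first bound follows from (4.1). For the second, independence within the block shows that $\bar\psi+t$ is the Taylor polynomial of $\theta$ of degree $J$ about $\tilde f$, evaluated at $\Pi_{2k}f$.

For the third, note that $E\{K_{2k}(\cdot,b_i)\xi(b_i)\}=\Pi_{2k}(f\xi)$. This differs negligibly from $f\xi$, because $(\Pi_kf)\xi$ has entries in $\mathcal P_{2k}$. The term $j=1$ in (2.3) therefore contributes $v+\tilde O(n^{-1/2})$. Each term with $j\ge2$ contains an argument $\Pi_{2k}f-\tilde f=\tilde O(n^{-1/2})$. This proves (4.4).

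It follows that, for large $n$, the true value $t=\theta(f_n)$ is plausible whenever the pilot is typical.

When $t$ is plausible, the joint density of $(X,M,B)$ is
$$\binom mM2^{-m}\,\omega(X,B)\Big\{\prod_{y\in X\cup B}f(y)\Big\}\{1+\lambda(X)\bar\psi\}^{m-M}.\tag{4.5}$$
The last factor comes from the discarded blocks. Since $\log f\in\mathcal P_k$,
$$\prod_{y\in X\cup B}f(y)=\exp\Big\{(n+JM)\int\hat f\log f\Big\},$$
which is a function of $(M,\hat f)$. Let $Q$ be the probability measure obtained from (4.5) by deleting the last factor and normalizing. Then *under $Q$, the conditional law of $(X,B)$ given $(M,\hat f)$ is exactly the law in Step 3.*

PROOF OF THEOREM 3.1. Here $\Delta$ is negligible, so $\bar\psi=\tilde O(n^{-(J+1)/2})$. Since $|\lambda|\le n^{-1/3}$, we have $m|\lambda\bar\psi|\to0$ uniformly in $X$. Therefore
$$\big|(1+\lambda\bar\psi)^{-(m-M)}-1\big|\le Cm|\lambda\bar\psi|.$$
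By (4.3), $E|\lambda|=\tilde O(n^{-1/2})$. The law (4.5) is thus within $O(m|\bar\psi|E|\lambda|)=\tilde O(n^{-J/2})$ of $Q$ in total variation.

Under $Q$, the sample and its resamples are conditionally independent and identically distributed given $(M,\hat f)$. In particular, $\hat p$ is exactly uniform under $Q$, for every $T$. Averaging over the pilot completes the proof. □

LEMMA 4.3. *Let $T$ be regular, and take any sequence of typical pilots for which $t$ is plausible. Suppose $g_n\in\mathcal U$, $\theta(g_n)=t$ and $g_n-f=\tilde O(n^{-1/2})$. Then, conditionally on the pilot, $E\|G^*-G_{n,g_n}\|_\infty\to0$.*

PROOF. Plausibility gives $\Delta=\tilde O(n^{-1/2})$, so $\bar\psi=\tilde O(n^{-1/2})$. Given $X$, the count $M$ is binomial with mean $\frac12m(1-\lambda\bar\psi)=\frac12m+\tilde O(n^{1/6})$. We may therefore condition on a value of $M$ with $|M-\frac12m|\le m^{1/2}\log n$.

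Let $P$ denote the resulting law of $(X,B)$, and let $Q$ also be conditioned on $M$. Under both laws, given $X$, the blocks are independent with density
$$w_\lambda(b)=\frac{1-\lambda\psi(b)}{1-\lambda\bar\psi}\prod_{i\le J}f(b_i).$$

*The law of $X$.* Relative to the product law $f^n$, the density of $X$ under $P$ is proportional to $(1-\lambda\bar\psi)^M(1+\lambda\bar\psi)^{m-M}$. The logarithm of this expression is $\tilde O(n^{-1/3})$ uniformly. So under $P$, the law of $X$ is within $o(1)$ of $f^n$.

Under $Q$, the density is proportional to
$$(1-\lambda\bar\psi)^M=\exp(-M\bar\psi\lambda)\{1+\tilde O(n^{-2/3})\}.$$
If $\lambda$ is replaced by $\lambda_0$, the exponential factor turns $f^n$ into $g^n$, where $g\propto f\exp\{-2M\bar\psi\chi/(m\sigma^2)\}$. By (4.3) and (4.4),
$$g=f\big(1-\Delta|v|^{-2}v^T\xi\big)+\tilde O(n^{-1}),\qquad\text{and so}\qquad\theta(g)=t+\tilde O(n^{-1}).\tag{4.6}$$

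The replacement of $\lambda$ by $\lambda_0$ is harmless. Under both $f^n$ and $g^n$, Hoeffding's inequality shows that $\lambda\ne\lambda_0$ has probability at most $\exp(-n^{1/3-o(1)})$. On that event $\exp(-M\bar\psi\lambda)\le\exp\{\tilde O(n^{1/6})\}$. By Jensen's inequality, the normalizing constant $E_f\exp(-M\bar\psi\lambda_0)$ is at least $\exp\{-\tilde O(1)\}$. Hence under $Q$, the law of $X$ is within $o(1)$ of $g^n$.

*The pooled estimate.* Put
$$S=n^{-1/2}\sum_{i\le n}\xi(X_i),\qquad R=n^{-1/2}\sum_{j\le M}\zeta(B_j),\qquad V=S+R+a|v|^{-2}v.$$
Given the pilot and $M$, the vector $V$ and the estimate $\hat f$ determine each other.

Under both $f^n$ and $g^n$ we have $E|S|=\tilde O(1)$. We may therefore restrict attention to $|S|\le n^{1/10}$, where
$$\lambda=\lambda_0=\frac{2n^{1/2}(\tilde v^TS+a)}{m\sigma^2}=\tilde O(n^{-2/5}).$$
The mean of $\zeta$ under $w_\lambda$ is $-\lambda E(\psi\zeta)/(1-\lambda\bar\psi)$. So (4.3) and (4.4) give
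$$E(R\mid X)=-|v|^{-2}v\,(v^TS+a)+\tilde O(n^{-2/5}),\qquad \operatorname{cov}(R\mid X)=\rho I+\tilde O(n^{-2/5}),$$
where $\rho=JM/n$ is bounded away from zero.

Let $S_\perp$ be the projection of $S$ onto the orthogonal complement of $v$. Lemma 4.1, applied to $w_\lambda$ and $\zeta$, shows that the conditional law of $V$ given $X$ is within $o(1)$ of $N(S_\perp,\rho I)$. Consequently, up to $o(1)$ in total variation,
$$(X,V)\ \text{ is distributed as }\ (X,\,S_\perp+\rho^{1/2}Z),\tag{4.7}$$
with $X\sim f^n$ under $P$ and $X\sim g^n$ under $Q$.

Let $\eta_0$ be the vector of coordinates of $\xi$ in an orthonormal basis of the complement of $v$. Under $f$ it has mean zero and covariance $I$. By (4.6), under $g$ it has mean $\tilde O(n^{-1})$ and covariance $I+\tilde O(n^{-1/2})$. Lemma 4.1 then shows that the laws of $S_\perp$ under $f^n$ and $g^n$ are $o(1)$ apart. By (4.7), so are the laws of $V$ under $P$ and $Q$. Since $G^*$ is a function of $V$, it suffices to prove the lemma under $Q$. There $G^*$ is the conditional distribution function of $T$ given $V$.

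*Application of Lemma 4.2.* Put $\eta=\eta_0-\int\eta_0g$, and define $g_u$ as in Lemma 4.2. Uniformly in $|u|\le1$,
$$g_u=g+n^{-1/2}f\,u^T\eta_0+\tilde O(n^{-1}).$$
Since $\theta'(f)[f\eta_0]=0$, it follows from (4.6) that $\theta(g_u)=t+\tilde O(n^{-1})$.

By (4.2), there is a density $h_u=g_u+\tilde O(n^{-1})$ with $\theta(h_u)=t$. The laws $h_u^n$ and $g_u^n$ are $\tilde O(n^{-1/2})$ apart. Both $h_u$ and $g_n$ are within $\tilde O(n^{-1/2})$ of $f_n$, so (3.1) applies to them. Thus the distribution function of $T_n(X;t)$ under $g_u$ is within $n^{-c}+\tilde O(n^{-1/2})$ of $G_{n,g_n}$, uniformly in $|u|\le1$.

Lemma 4.2 therefore applies to $\phi=1\{T\le x_n\}$ and to $\phi=1\{T<x_n\}$, for any real sequence $x_n$. The component of $Z$ along $v$ is independent noise and plays no part.

For a constant $y\in[0,1]$, the quantity $E|E(\phi\mid V)-y|$ is the total variation norm of the measure $E(\phi-y;V\in\cdot)$. It therefore changes by only $o(1)$ under the approximation (4.7). We conclude that
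$$E_Q|G^*(x_n)-G_{n,g_n}(x_n)|\to0,$$
and likewise for left limits. Applying this at finitely many equally spaced quantiles of $G_{n,g_n}$, and using monotonicity, gives convergence in the supremum norm. □

PROOF OF THEOREM 3.3. Atypical pilots have negligible probability. For (i), apply Lemma 4.3 with $g_n=f_n$.

For (ii), if $t$ is not plausible then $G^*=G_{n,g}$ for some $g\in\mathcal F$ with $\theta(g)=t$. If $t$ is plausible and the pilot is typical, then $\theta(f_n)-t=\tilde O(n^{-1/2})$. In that case (4.2) supplies a density $g_n$ as in Lemma 4.3, and $g_n\in\mathcal N$ for large $n$. □

PROOF OF COROLLARY 3.4. For $i\ge1$, consider the scheme with $J=2i+1$ and $\tau=1/(i+1)$. The preceding proofs allow an arbitrary statistic at each $n$. Their conclusions are therefore uniform over all statistics that satisfy (3.1) with $c=1/i$ and $s=i$.

Choose $n_1<n_2<\cdots$ so that two things hold for $n\ge n_i$. First, the errors in Theorem 3.1 are at most $n^{-i}$. Second, for all such statistics, the expected distances in Theorem 3.3, with $\mathcal N=\mathcal N(i,1/i)$, are at most $1/i$. Use the $i$th scheme when $n_i\le n<n_{i+1}$.

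Condition (3.1) weakens as $c$ decreases and $s$ increases, and the neighbourhoods $\mathcal N(i,1/i)$ decrease. So every regular statistic and every neighbourhood are covered from some stage onward. □

PROOF OF PROPOSITION 3.2. We may shrink $\mathcal N$ so that its members are uniformly bounded below.

(i) Suppose $g,h\in\mathcal N$ have $\theta(g)=\theta(h)$ and $|g-h|_0\le\varepsilon n^{-1/2}$. For small enough $\varepsilon$, probabilities under the two sampling laws differ by less than $\frac13$. Some outcome then has $\hat G$ within $n^{-c_0}$ of both $G_{n,g}$ and $G_{n,h}$. Hence $\|G_{n,g}-G_{n,h}\|_\infty\le2n^{-c_0}$.

Now let $g$ and $h$ be as in (3.1), with $s$ large and $c<\min(c_0,1)/2$. Cover $\mathcal F$ by finitely many open sets, on each of which $\theta'[u_0]\ge\frac12$ for a fixed direction $u_0$. The implicit function theorem gives a path
$$g+r(h-g)+y(r)u_0,\qquad 0\le r\le1,$$
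on which $\theta$ is constant, with $y(0)=y(1)=0$ and $|y'|=O(|h-g|_s)$. This path lies in $\mathcal N$ for large $n$, and it can be divided into $O(n^c)$ steps of the preceding kind. Hence $\|G_{n,g}-G_{n,h}\|_\infty=O(n^{c-c_0})=o(n^{-c})$.

(ii) Censor each observation that falls outside $A_n$. For $g$ and $h$ as in (3.1), the squared Hellinger distance between the laws of one censored observation is $O(n^{-c_0}|g-h|_0^2)$. Therefore
$$\|G_{n,g}-G_{n,h}\|_\infty=O(n^{c-c_0/2}+n^{-c_0}).$$
Take $c<\min(c_0,1)/4$. □

We now verify condition (ii) for Grenander's estimator, the left derivative at $x_0$ of the least concave majorant of the empirical distribution function. On a neighbourhood of $\mathcal F$ we have $g'\le-\varepsilon$ for some $\varepsilon>0$. With probability at least $1-n^{-1}$, the empirical distribution function is within $n^{-1/2}\log n$ of the true one. Since the latter is concave, the same is true of the majorant.

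Each linear piece of the majorant then has length $\tilde O(n^{-1/4})$. The slope at $x_0$ is therefore unchanged if the majorant is computed on $A_n=[x_0-n^{-1/5},x_0+n^{-1/5}]$. That slope depends only on the observations in $A_n$.

PROOF OF THEOREM 3.5. Write $E_1$ for expectation under the uniform density.

(i) Let $u$ be the product of the first $s$ Rademacher functions, extended with period 1. It takes the values $\pm1$ and is orthogonal on $[0,1]$ to all polynomials of degree less than $s$. Choose an even integer $j\asymp n^{(c+1/2)/s}$, and put $T=n^{-1/2}\sum_{i\le n}u(jX_i)$.

Taylor expansion on each of the $j$ cells gives $|E_gu(jX_1)|=O(j^{-s}|g|_s)$. The Berry–Esseen theorem then gives $\|G_{n,g}-\Phi\|_\infty=O(n^{-c})$.

Choose a smooth function $b$ of period 1 with $\int_0^1b=0$ and $\int_0^1bu>0$. The density $g_y(x)=1+yn^{-1/2}b(jx)$ has median $\frac12$. It lies in the ball for $|y|\le\varepsilon n^{-c}$, if $\varepsilon$ is small.

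Let $\phi_n'$ use $2n$ observations, and put $W=n^{-1/2}\sum_{i\le2n}b(jX_i)$. Expanding the likelihood ratio into orthogonal terms gives
$$E_{g_y}\phi_n'-E_1\phi_n'=yE_1(\phi_n'W)+O(y^2).$$
If $\phi_n'$ agrees with $1\{T>z_\alpha\}$, where $\Phi(z_\alpha)=1-\alpha$, then the central limit theorem gives
$$E_1(\phi_n'W)\to\Phi'(z_\alpha)\int_0^1bu>0.$$
The rejection probabilities at $y=0$ and $y=\varepsilon n^{-c}$ thus differ by at least a constant multiple of $n^{-c}$.

(ii) Let $\mathcal F$ consist of the densities proportional to $\exp(y\cos2\pi x)$, for $|y|\le1$. By symmetry, all have median $\frac12$. Put $S=n^{-1/2}\sum\cos2\pi X_i$ and $r=(\log n)^{1/2}$. Let $T$ be the fractional part of $rS/(2\pi)$.

On a neighbourhood of $\mathcal F$, Lemma 4.1 shows that $S$ is within $\tilde O(n^{-1/8})$, in total variation, of a normal variable whose variance is bounded away from zero. The Fourier series of the wrapped normal density then shows that $T$ is within $O(n^{-c})$ of uniform in total variation, for some $c>0$. For the nominal test $\phi_n=1\{T>1-\alpha\}$, it follows that
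$$E_1\{(\phi_n-\alpha)e^{irS}\}\to\int_{1-\alpha}^1e^{2\pi iy}\,dy\ne0.\tag{4.8}$$

Suppose $\phi_n'$ is based on $X_1,\dots,X_n$ and has level error $O(n^{-A})$ on $\mathcal F$. Consider the entire function
$$F(z)=E_1\{(\phi_n'-\alpha)e^{zrS}\}.$$
Hoeffding's lemma gives $|F(z)|\le n^2$ for $|z|\le2$. For real $z\in[-2,2]$, tilting by $e^{zrS}$ produces a sample from a member of $\mathcal F$, so $F(z)=O(n^{2-A})$.

By the two-constants theorem on the upper half-disc of radius 2, we have $F(i)=O(n^{2-\delta A})$ for an absolute constant $\delta>0$. If $A>2/\delta$, then $F(i)\to0$. In view of (4.8), $\phi_n'$ cannot agree with $\phi_n$. □

## REFERENCES

BALLY, V. and CARAMELLINO, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* **22** 2442–2485.

BARBER, R. F. and JANSON, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* **50** 2514–2544.

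BARRON, A. R. and SHEU, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* **19** 1347–1369.

BARTLETT, M. S. (1937). Properties of sufficiency and statistical tests. *Proc. Roy. Soc. London Ser. A* **160** 268–282.

BASU, D. (1955). On statistics independent of a complete sufficient statistic. *Sankhyā* **15** 377–380.

BERAN, R. (1987). Prepivoting to reduce level error of confidence sets. *Biometrika* **74** 457–468.

BHADURI, R., BHATTACHARYYA, A., BARBER, R. F. and JANSON, L. (2025). Conditioning on posterior samples for flexible frequentist goodness-of-fit testing. arXiv:2511.05281.

BIRGÉ, L. and MASSART, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23** 11–29.

DICICCIO, T. J. and ROMANO, J. P. (1990). Nonparametric confidence limits by resampling methods and least favorable families. *Internat. Statist. Rev.* **58** 59–76.

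EFRON, B. (1981). Nonparametric standard errors and confidence intervals. *Canad. J. Statist.* **9** 139–172.

HALL, P., DICICCIO, T. J. and ROMANO, J. P. (1989). On smoothing and the bootstrap. *Ann. Statist.* **17** 692–704.

HALL, P. and MARTIN, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* **75** 661–671.

HALL, P. and MARTIN, M. A. (1989). A note on the accuracy of bootstrap percentile method confidence intervals for a quantile. *Statist. Probab. Lett.* **8** 197–200.

HAMILTON, R. S. (1982). The inverse function theorem of Nash and Moser. *Bull. Amer. Math. Soc.* **7** 65–222.

HAN, Q. and KATO, K. (2022). Berry–Esseen bounds for Chernoff-type nonstandard asymptotics in isotonic regression. *Ann. Appl. Probab.* **32** 1459–1498.

HO, Y. H. S. and LEE, S. M. S. (2005). Iterated smoothed bootstrap confidence intervals for population quantiles. *Ann. Statist.* **33** 437–462.

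HOEFFDING, W. (1977). Some incomplete and boundedly complete families of distributions. *Ann. Statist.* **5** 278–291.

HOROWITZ, J. L. (1998). Bootstrap methods for median regression models. *Econometrica* **66** 1327–1351.

NOURDIN, I. and POLY, G. (2015). An invariance principle under the total variation distance. *Stochastic Process. Appl.* **125** 2190–2205.

PRETORIUS, C. and SWANEPOEL, J. W. H. (2018). On the asymptotic theory of new bootstrap confidence bounds. *Ann. Statist.* **46** 438–456.

REISS, R.-D. (1974). On the accuracy of the normal approximation for quantiles. *Ann. Probab.* **2** 741–744.

SEN, B., BANERJEE, M. and WOODROOFE, M. (2010). Inconsistency of bootstrap: The Grenander estimator. *Ann. Statist.* **38** 1953–1977.

SILVERMAN, B. W. and YOUNG, G. A. (1987). The bootstrap: To smooth or not to smooth? *Biometrika* **74** 469–479.
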